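# The Cost of Not Modeling Observations: A Lower Bound for Learning Deterministic Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much experience is needed to learn a deterministic Markov model (DMM), an automaton that predicts rewards and its own next state but not the observations. We study the total reward over $H$ steps, and we let the learner reset the environment. For DMMs with $n$ states, two actions and four observations, and for $H\ge n^3$, we show that finding an $H^{-2}$-optimal policy takes $2^{\Omega(n\min\{\log n,\sqrt{\log H}\})}$ steps. So does estimating the optimal value to the same accuracy. This holds even if the observation process is known and random actions reach every state with probability at least $n^{-3}$. For $2^{(\log n)^2}\le H\le 2^n$ the bound is $n^{\Omega(n)}$, so trying every automaton is optimal up to a constant in the exponent. In contrast, if the state also determines the observation distribution, the same reachability condition gives polynomial sample complexity.

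**Keywords:** partially observable reinforcement learning, deterministic Markov models, sample complexity, lower bounds

## 1. Introduction

An agent that cannot observe the state of its environment can try to construct a state from its history. Mahmud and Lloyd propose to do this with a finite automaton, which they call a DMM. Its state must determine the distribution of the next reward and of the next state. Following Hutter (2009), it need not determine the distribution of the next observation. They study the asymptotic consistency of a likelihood for such models, and they leave open the design of a principled learning algorithm.

We show a limit on any such algorithm. In the worst case, for long horizons, it cannot improve on enumeration of all automata except in the constant of the exponent. The difficulty comes from leaving the observations unmodeled.

### 1.1 The Construction in Brief

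An automaton with $n$ states can hide about $n\log n$ bits, so one would like a lock that opens only for an agent who has guessed them all. Such a secret has to be queried many times. The automaton must count the queries, or a lucky agent will get through after a few. But keeping a counter beside the secret multiplies the number of states.

We put the counter only in the branch that is entered after a wrong answer, so that the two sizes add. For a wrong answer to go unnoticed, it must then enter the counter at the value the counter would hold had the agent been wrong from the start. We let the agent supply this value through its actions.

The observation process, which may have memory of its own, checks the value. It poses a query that depends on the secret only when the value is right. Otherwise it poses a query whose answer is in plain view. Both kinds of query give the same state transition probabilities, so the automaton remains a DMM. Finally, small rewards whose ranking depends on the time remaining make it optimal to supply the right value.

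### 1.2 The Exacerbated Exploration Problem

Mahmud and Lloyd stress that an agent has to explore before it knows what the states are, and they hope that simpler models will ease this problem. In our examples, random actions reach every state in $O(\log n)$ steps with inverse polynomial probability. What remains hard is that the observation process chooses which of several equivalent edges to use. Experience gathered at a state along one route therefore says nothing about the edges met there along another.

### 1.3 Related Work

When the state also determines the observation distribution, a DMM is essentially a regular decision process. Ronca and De Giacomo (2021) learn these in time polynomial in parameters that include inverse reachability and inverse distinguishability. Ronca et al. (2022) remark that it is unclear whether automata techniques apply to abstractions that preserve rewards but not observations.

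For such abstractions, Maillard et al. (2011, 2013) obtain regret polynomial in the number of candidate history-state maps. For DMMs this number is $n^{\Theta(n)}$. Our general upper bound is a simple instance of the same principle.

The classical lower bound is the combination lock (Moore, 1956), adapted to partial observability by Krishnamurthy et al. (2016). Over fixed alphabets it gives $2^{\Omega(n)}$. The closest construction to ours is that of Dann et al. (2021). They slow a lock down with geometric delays and obtain a bound of about $(H/d)^{d/2}$ with $\Theta(d)$ latent states, using a very large observation space. We borrow their delays, but have only four observations.

That an automaton can encode on the order of $n\log n$ bits is known (Ishigami and Tani, 1997). Our polynomial upper bound, included for contrast, combines two known ideas. Suffixes of failed experiments serve as tests (Rivest and Schapire, 1993), and a volume argument bounds the number of elimination rounds (Russo and Van Roy, 2013; Jiang et al., 2017).

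### 1.4 Paper Organization

Section 2 defines the models and Section 3 states the results. Section 4 constructs the hard environments, and Section 5 gives the algorithms. Section 6 concludes. The proofs are in the appendices.

## 2. Environments and Models

### 2.1 Preliminaries

The action set $\mathcal A$ and the observation set $\mathcal O$ are finite and fixed, and $k\triangleq|\mathcal O|$. Rewards lie in a finite subset of $[0,1]$. Logarithms are to base 2.

An environment assigns to each history $h\in(\mathcal A\times\mathcal O)^*$ and action $a$ a distribution of the next reward and observation, with marginals $R$ and $O$. We write $V^\pi$ for the expected sum of the first $H$ rewards under a policy $\pi$, and $V^*\triangleq\sup_\pi V^\pi$.

### 2.2 Deterministic Markov Models

A DMM $\xi$ is a deterministic finite automaton over $\mathcal A\times\mathcal O$. Its transition function is $\delta$, and $\kappa(h)$ is its state after reading $h$.

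**Definition 1** *The DMM $\xi$ represents an environment if there are distributions $\theta_{s,a}$ and $\phi_{s,a}$ such that, whenever $\kappa(h)=s$,*

$$R(r|h,a)=\theta_{s,a}(r),\qquad \sum_{o:\,\delta(s,ao)=s'}O(o|h,a)=\phi_{s,a}(s').\tag{1}$$

*It is generative if, in addition, $O(\cdot|h,a)$ depends on $h$ only through $\kappa(h)$. It is $\rho$-covered if for each state $s$ there is a $t\le H$ such that $t$ uniformly random actions lead from the empty history to $s$ with probability at least $\rho$.*

The conditions (1) are those of Mahmud and Lloyd. By backward induction, $V^*$ is the optimal $H$-step value of the MDP $(\theta,\phi)$. Likewise, a policy that depends only on state and time has the same value in this MDP as in the environment.

### 2.3 Learners

**Definition 2** *A learner with budget $T$ takes at most $T$ actions and then outputs a policy $\pi$. It may reset to the empty history at any time, which starts a new episode. It is $\epsilon$-accurate on a class of environments if, in each of them, $V^\pi\ge V^*-\epsilon$ with probability at least $2/3$.*

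The learner may randomize, its episodes may have any length, and its computation is unrestricted.

## 3. The Sample Complexity of Learning DMMs

### 3.1 The Lower Bound

Our main result is proved in Appendix A.

**Theorem 3** *There are constants $c_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $H\ge n^3$. There is a finite family of environments with two actions, four observations and rewards in $\{0,1\}$. All have the same observation distribution $O$, and each is represented by an $n^{-3}$-covered DMM with at most $n$ states. On this family:*

*(a) Every $H^{-2}$-accurate learner has budget*
$$T\ \ge\ 2^{\,c_0\,n\min\{\log n,\ \sqrt{\log H}\}}.$$

*(b) The same budget is needed to estimate $V^*$ within $H^{-2}$ with probability at least $2/3$.*

Part (b) limits learning of the model itself. An estimate of the MDP with every $\theta_{s,a}$ and $\phi_{s,a}$ correct to $H^{-5}$ in total variation would give $V^*$ within $H^{-2}$. So no inference criterion, combined with any exploration policy, can guarantee such an estimate sooner.

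### 3.2 Upper Bounds

The next theorem is proved in Appendix B.

**Theorem 4** *Let $0<\epsilon\le1$, and consider the environments represented by a $\rho$-covered DMM with at most $n$ states.*

*(a) There is an $\epsilon$-accurate learner with budget $n^{O(n)}\operatorname{poly}(H,1/\rho,1/\epsilon)$.*

*(b) If the DMM is also generative, budget $\operatorname{poly}(n,H,1/\rho,1/\epsilon)$ suffices.*

**Corollary 5** *Take two actions, four observations, $\rho=n^{-3}$, $\epsilon=H^{-2}$ and $2^{(\log n)^2}\le H\le2^n$. Then the least budget of an $\epsilon$-accurate learner for $\rho$-covered DMMs with at most $n$ states is $n^{\Theta(n)}$.*

The two kinds of model are already far apart at $H=n^3$. Generative DMMs then need polynomially many steps, while general DMMs need $2^{\Omega(n\sqrt{\log n})}$.

## 4. The Hard Environments

Let $C$ be a sufficiently large absolute constant, let $n$ be large, and set

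$$d\triangleq\Big\lfloor\tfrac14\min\{\log n,\sqrt{\log H}\}\Big\rfloor,\quad m\triangleq2^d-1,\quad B\triangleq\Big\lfloor\frac{n}{Cd2^d}\Big\rfloor,$$

$$J\triangleq Bm,\qquad p\triangleq2^{-d^2-6d},\qquad \ell\triangleq4d+3.$$

There are *blocks* $0,\dots,B-1$ and *levels* $0,\dots,J$. Level $j$ belongs to block $b(j)\triangleq\min\{\lfloor j/m\rfloor,B-1\}$. An action is a bit, and an observation is a pair of bits $(\mu,\beta)$.

### 4.1 Keys

A *block key* is a list of $d$ maps from $\{0,1\}^d$ to itself. It defines a Boolean function $F$ on words $(x,u,y)\in\{0,1\}^{3d}$. Starting from $x$, apply in order the maps whose index $i$ has $u_i=1$. Then $F(x,u,y)=1$ exactly when the result is $y$.

Taking $u$ to be a unit vector shows that distinct block keys give distinct functions. There are $2^{d^22^d}$ block keys.

A layered automaton with $O(d2^d)$ states computes $F$. It stores $x$, updates the stored value while reading $u$, and then compares it with $y$ bit by bit.

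A *key* $\sigma$ consists of one block key for each block. We write $F_b$ for the function of block $b$.

### 4.2 The Automata

The automaton $\xi_\sigma$ has two absorbing states, Good and Bad. After an initial entrance it works in *periods* of $\ell$ steps. It starts each period with a *status*, which is either

- $A_b$: *alive* in block $b$; or
- $D_{j,f}$: *dead* at level $j$ with flag $f\in\{0,1\}$, in block $b(j)$.

A period in block $b$ has five parts.

1. **Reading** ($3d$ steps). The observed bits $\beta$ form a word $w$. If alive, the automaton computes $c=F_b(w)$. If dead, it only counts the steps.

2. **Addressing** ($d$ steps). The actions spell a number $z\in\{0,\dots,m\}$, which *selects* level $j'=bm+z$. An alive automaton stays alive and remembers $c$. Status $D_{j,f}$ is unchanged if $j'=j$, and becomes $D_{j+1,0}$ if $j'=j+1$ and $f=1$. In every other case it becomes alive with $c=0$.

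3. **Cue** (one step). If alive, the automaton stores $e=\beta\oplus\mu c$.

4. **Answer** (one step). If it is alive and the action differs from $e$, its status becomes $D_{j',0}$.

5. **Closing** (one step). Observation $(1,1)$ leads to Good and $(1,0)$ leads to Bad. Observation $(0,1)$, called a *tick*, sets the flag of a dead status to 1. Unless absorbed, the automaton starts the next period in block $b(j')$.

For $j<J$, both $j$ and $j+1$ can be selected from block $b(j)$.

The entrance is a complete binary tree of depth $t_0\triangleq1+\lceil\log(B+2J+4)\rceil$ that reads the bits $\beta$. Half of its leaves are *main* leaves and lead to $A_0$. The others are *side* leaves. They are mapped, in a fixed way, onto the set of all statuses and the two absorbing states. Unreachable states are discarded.

The *decoy* $\xi_\circ$ is the same automaton with an arbitrary fixed key, except that its main leaves lead to $D_{0,0}$. On every history, all these automata agree on the position in the period, the block, the selected level and absorption.

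### 4.3 Observations and Rewards

The observation distribution is defined from the decoy alone.

- In the entrance and while reading, $\mu=0$ and $\beta$ is a fair bit.
- At a cue, $\beta$ is a fair bit, and $\mu=1$ exactly when the decoy is dead with flag 0.
- At a closing step, $\mu=1$ with probability $1/H$. The probability of $\beta=1$ is $1-j'/J$ given $\mu=1$, and $p$ given $\mu=0$.
- Elsewhere the observation is $(0,0)$.

Number the periods from 0, and put

$$L\triangleq\Big\lfloor\frac{H-t_0}{\ell(J+1)}\Big\rfloor,\qquad N_i\triangleq H-t_0-(i+1)\ell,$$

$$\alpha_0\triangleq0,\qquad \alpha_{j+1}\triangleq\alpha_j+\frac{N_{(j+1)L}+\ell/2}{JH}\quad(0\le j<J).$$

Thus $N_i$ is the time left after period $i$. Each increment lies in $[0,1/J]$, so $0\le\alpha_j\le1$.

In the environment $\mathcal G_\sigma$, rewards are drawn independently of the next observation and depend on the state of $\xi_\sigma$:

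- Good pays 1 at every step.
- An answer step pays 1, unless the automaton enters it dead at level $J$.
- A closing step pays 1 with probability $\alpha_{j'}$.
- All other rewards are 0.

The environment $\mathcal G_\circ$ is defined in the same way from $\xi_\circ$. The family in Theorem 3 consists of $\mathcal G_\circ$ and all the $\mathcal G_\sigma$.

## 5. Learning Algorithms

Let $\Xi$ be the set of DMMs with state set $\{1,\dots,n'\}$ for some $n'\le n$, and start state 1. Then $|\Xi|\le n^{|\mathcal A|kn+1}$. Let $\xi^g\in\Xi$ be the true DMM, and set

$$\nu\triangleq\frac{\epsilon}{8kH},\qquad \zeta\triangleq\frac{\nu^2}{2H(2n+1)^2}.$$

### 5.1 Fitting and Enumerating Models

A *probe* resets, draws $t$ uniformly from $\{0,\dots,H\}$, and takes $t$ uniformly random actions. An *extended probe* takes one more random action. Call $\xi\in\Xi$ *admissible* if each of its states occurs at the end of at least a fraction $\rho/(2H+2)$ of an initial batch of probes.

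Condition on $\xi$ being in state $q$ after a probe and on the extra action being $a$. Let $r_{q,a}$ be the mean of the extra reward, and let $P_{q,a,o}$ be the probability that the extra observation is $o$.

For each admissible $\xi$, we estimate these numbers within $\zeta$ by empirical averages. This gives an MDP on the states of $\xi$. Let $v(\xi)$ be its optimal $H$-step value, and let $\pi_\xi(q,\tau)$ be an optimal action in state $q$ with $\tau$ steps left.

The learner for Theorem 4(a) evaluates every $\pi_\xi$ in the environment within $\epsilon/4$ and returns the best.

### 5.2 Elimination for Generative Models

Let $\psi_q$ be the distribution of the true state after a probe, given that $\xi$ is in state $q$. Let $\psi_{q,a,o}$ be the distribution of the true state after an extended probe, given $q$, $a$ and $o$. Let $\psi_\circ$ be the point mass at the true start state. The *defects* of $\xi$ are the vectors

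$$P_{q,a,o}\big(\psi_{q,a,o}-\psi_{\delta(q,ao)}\big)\qquad\text{and}\qquad\psi_\circ-\psi_1,$$

where the first is taken to be zero if $P_{q,a,o}=0$. All defects of $\xi^g$ are zero.

For a state $q$ of $\xi$ and $\tau\le H$, consider running $\pi_\xi$ from $q$ with $\tau$ steps left. If $\xi^g$ is generative, the expected return depends on the preceding history only through the true state $s$. Call this return $U_{q,\tau}(s)$. The vectors $U_{q,\tau}$ are the *tests* of $\xi$.

**Algorithm 1** Elimination for generative DMMs.

1. Start with all admissible DMMs as candidates.
2. For $i=1,\dots,2n$:
   - Choose a candidate $\xi_i$ with the largest $v(\xi_i)$.
   - Estimate $\langle x,U\rangle$ within $\zeta$ for every test $U$ of $\xi_i$ and every defect $x$ of every candidate.
   - Discard each candidate for which some estimate exceeds $\zeta$ in absolute value.
3. Evaluate the policies $\pi_{\xi_i}$ within $\epsilon/4$ and return the best.

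## 6. Conclusion

When all states are easy to reach, leaving the observations unmodeled raises the finite-horizon sample complexity from polynomial to superexponential in the number of states. For $2^{(\log n)^2}\le H\le2^n$ it raises it to that of enumeration, up to a constant in the exponent.

Two questions remain. For polynomial $H$, our bounds leave the exponent between $n\sqrt{\log n}$ and $n\log n$. Also, Theorem 3(a) uses the finite horizon to make the best address change over time. We do not know whether a comparable bound holds for learning a policy under geometric discounting.

## Appendix A. Proof of Theorem 3

**Lemma 6** *The automata $\xi_\sigma$ and $\xi_\circ$ have at most $n$ states, represent $\mathcal G_\sigma$ and $\mathcal G_\circ$ respectively, and are $n^{-3}$-covered.*

**Proof** In each block, the alive states number $O(d2^d)$ for reading and $O(2^d)$ for the other parts. During addressing they store $c$ and the prefix spelled so far.

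A dead status accepts at most two addresses. It needs to store only prefixes of those two, because on any other prefix it moves to the corresponding alive state with $c=0$. So each dead status uses $O(d)$ states.

The entrance has $O(J)$ states, so the total is $O(Bd2^d)$. For large $C$ this is at most $n$, and also $2^{t_0}\le n$ and $\ell(J+1)\le n$.

The reward distribution is a function of the state. So is the observation distribution, except at a cue. At a cue a dead state has one successor. An alive state has two, indexed by $e=\beta\oplus\mu c$, and they are equally likely for either value of $\mu$. Hence (1) holds for all histories.

Each entrance state, absorbing state and status is reached with probability at least $2^{-t_0}$. Any other state is reached from a status by fixing at most $3d+1$ fair bits and $d+1$ actions. So every state is reached at some time $t\le t_0+\ell$ with probability at least $2^{-t_0-4d-2}\ge1/(4n^2)\ge n^{-3}$. ∎

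An episode *opens* $\sigma$ if it reaches an answer step that the decoy enters dead at level $J$ and $\xi_\sigma$ enters alive. A *query at level $j$* is a period that the decoy starts in $D_{j,0}$.

**Lemma 7** *The interactions of any agent with $\mathcal G_\sigma$ and with $\mathcal G_\circ$ have the same law until $\sigma$ is first opened. In an episode that opens $\sigma$, the following hold up to the opening.*

1. *The episode uses a main leaf, and the decoy stays dead and passes through levels $0,\dots,J$ in order.*
2. *In each query at a level $j<J$, the answer equals $\beta\oplus F_{b(j)}(w)$, where $w$ is the word read and $\beta$ is the cue bit.*

**Proof** We claim that at the start of each period the statuses of $(\xi_\sigma,\xi_\circ)$ are

$$\text{(i) equal,}\qquad\text{(ii) }(A_{b(j)},D_{j,f}),\qquad\text{or}\qquad\text{(iii) }(D_{j,0},D_{j,1}).$$

Side leaves give (i) and main leaves give (ii). If both automata are alive at a cue, then $\mu=0$, so they store the same $e$. It follows that (i) persists throughout all later periods.

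In case (ii), if addressing makes the decoy alive, then both are alive at the cue and we reach (i). Otherwise a right answer preserves (ii). A wrong answer sends $\xi_\sigma$ to the decoy's level with flag 0. This gives (i) if the decoy's flag is 0, and (i) or (iii) after the closing step if its flag is 1.

In case (iii), selecting $j$ gives (iii) again, or (i) after a tick. Selecting $j+1$ makes $\xi_\sigma$ alive and moves the decoy to $D_{j+1,0}$, which gives (ii) or (i). Any other selection makes both alive and gives (i). This proves the claim.

In these cases $\xi_\sigma$ is never dead while the decoy is alive. So the reward distributions can differ only at an opening. The observation distributions are the same by definition.

Before an opening, no period can have started in case (i). Hence the leaf was a main leaf and the decoy was never alive, which proves statement 1. Each earlier query therefore starts in case (ii) and selects the decoy's level. Then $c=F_{b(j)}(w)$ and $\mu=1$, and a wrong answer would give (i). This proves statement 2. ∎

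The *trial* of a policy is an $H$-step episode in which the leaf is uniform among the main leaves and $\mu=0$ at every closing step. Ticks then have probability $p$. Lemma 7 also holds for trials.

**Lemma 8** *Consider any episode or trial in $\mathcal G_\circ$, and an independent uniformly random key $\sigma$. Whatever the agent does, the probability of opening $\sigma$ is at most*
$$\chi\triangleq2^{-B(d^2m-1)}.$$

**Proof** By Lemma 7 we may restrict attention to main leaves and stop when the decoy first becomes alive. Call level $j$ *passed* when the decoy reaches $D_{j,1}$. Call it *complete* if all $2^{3d}$ words are read in its queries.

Condition on the past at the moment the decoy enters a level, and fix a word. The probability that the level is passed after exactly $t$ queries, none of which reads that word, is at most $p(1-2^{-3d})^t$. Sum over $t\ge0$ and over all words. The level is passed without being complete with conditional probability at most

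$$p\,2^{6d}=2^{-d^2}.$$

For block $b$, consider the $m$ levels $bm,\dots,bm+m-1$. Define

- $Y_b=0$ if they are not all passed;
- $Y_b=2^{-d^22^d}$ if all are passed and at least one is complete;
- $Y_b=1$ otherwise.

Conditionally on the past at entry to level $bm$,

$$E[Y_b]\le2^{-d^22^d}+2^{-d^2m}\le2^{-(d^2m-1)}.$$

Successive conditioning gives $E\prod_bY_b\le\chi$.

Now fix the episode. By Lemma 7, a complete level in block $b$ determines the function $F_b$ of any opened key, and hence its block key. So the fraction of keys that the episode opens is at most $\prod_bY_b$. ∎

**Lemma 9** *There is a number $\bar V$ such that $V^*\ge\bar V$ in every $\mathcal G_\sigma$, and such that every policy in every environment of the family satisfies*
$$V^\pi\le\bar V-\frac{0.9-\omega}{nH}.$$
*In $\mathcal G_\sigma$, the number $\omega$ is the probability that the trial of $\pi$ opens $\sigma$. In $\mathcal G_\circ$, it is 0.*

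**Proof** Suppose level $j$ is selected in a period $i$ that ends within the horizon. The expected reward from its closing step, together with that from absorption at that step, is

$$W_i(j)\triangleq\alpha_j+\frac1H\Big(1-\frac jJ\Big)N_i.$$

By the definition of $\alpha_j$,

$$W_i(j+1)-W_i(j)=\frac{\ell}{JH}\Big(i-(j+1)L+\frac12\Big).$$

So $W_i$ is maximized at $j_i^*\triangleq\min\{J,\lfloor i/L\rfloor\}$. Every other level loses at least $\ell/(2JH)\ge4/(nH)$.

The probability of absorption at a closing step is always $1/H$. Given a main leaf, the expected return of $\pi$ is therefore

$$\sum_i(1-1/H)^i\,E\big[r_i+W_i(j_i)\big].\tag{2}$$

Here the expectation is over the trial, $r_i$ is the reward at the answer step, and $j_i$ is the selected level. Terms for steps beyond the horizon are omitted. Every weight $(1-1/H)^i$ is at least $1/2$, because $i\le H/\ell$.

In $\mathcal G_\sigma$, a policy that knows $\sigma$ can stay alive and select $j_i^*$ in every period. It maximizes every term of (2). Call its return $\bar V_{\rm main}$, which does not depend on $\sigma$.

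By Lemma 7, the optimal return given a side leaf is the same throughout the family. Call it $\bar V_{\rm side}$, and put $\bar V\triangleq(\bar V_{\rm main}+\bar V_{\rm side})/2$. Then $V^*\ge\bar V$ in every $\mathcal G_\sigma$.

For large $n$ we have $p\ge H^{-1/3}$ and $L\ge H/(2n)$, so $pL\ge n/2$. With probability at least $1-Je^{-n/2}\ge0.9$, the trial has a tick in each of the $J$ intervals of periods $[jL,(j+1)L)$, $0\le j<J$.

Suppose this happens and $j_i=j_i^*$ for all $i\le JL$. Period $JL$ ends within the horizon, and the decoy enters its answer step dead at level $J$. So either $r_{JL}=0$, or the environment is $\mathcal G_\sigma$ and the trial opens $\sigma$.

Hence, with probability at least $0.9-\omega$, some bracket in (2) falls short of its maximum by at least $4/(nH)$. Multiplying by $1/2$ for the weight and by $1/2$ for the main leaf proves the lemma. ∎

**Proof of Theorem 3** Lemma 6 gives the stated properties of the family.

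For (a), run the learner in $\mathcal G_\sigma$ and then run one trial of its output. If the output is $H^{-2}$-optimal, Lemma 9 gives $\omega\ge0.9-n/H\ge0.8$. So the whole experiment opens $\sigma$ with probability greater than $1/2$.

By Lemma 7, the same experiment run in $\mathcal G_\circ$ opens $\sigma$ with the same probability. It has at most $T+1$ nonempty episodes. Averaging over $\sigma$ and applying Lemma 8 gives $(T+1)\chi\ge1/2$.

For (b), Lemma 9 shows that the optimal values of $\mathcal G_\sigma$ and $\mathcal G_\circ$ differ by at least $0.9/(nH)>2H^{-2}$. The laws of the estimate in the two environments must therefore differ by at least $1/3$ in total variation. By Lemma 7 this distance is at most the probability of opening $\sigma$. Averaging gives $T\chi\ge1/3$.

Finally, $B\ge n/(2Cd2^d)$ and $d^2m-1\ge d^22^{d-1}$ for large $n$. Thus $\log(1/\chi)\ge nd/(4C)$, and both parts follow. ∎

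## Appendix B. Proof of Theorem 4

**Lemma 10** *Let $x_1,\dots,x_{2n}\in\mathbb R^n$ satisfy $\|x_i\|_2^2\le2$, let $u_1,\dots,u_{2n}\in[0,1]^n$, and let $0<z\le1$ and $y>0$. Suppose that $|\langle x_i,u_j\rangle|\le z$ for all $j<i$, and $|\langle x_i,u_i\rangle|\ge y$ for all $i$. Then $y^4\le(2n+1)^3z^2$.*

**Proof** Let $M_i\triangleq z^2I+\sum_{j<i}u_ju_j^\top$. For $i\le2n$ we have $x_i^\top M_ix_i\le(2n+1)z^2$. By Cauchy–Schwarz,

$$\frac{\det M_{i+1}}{\det M_i}=1+u_i^\top M_i^{-1}u_i\ge\frac{y^2}{(2n+1)z^2}.$$

Also $\det M_1=z^{2n}$, and $\det M_{2n+1}\le(\operatorname{tr}M_{2n+1}/n)^n\le(2n+1)^n$. Multiplying the $2n$ ratios and taking $n$th roots proves the claim. ∎

**Proof of Theorem 4** We first count samples. By Hoeffding's inequality, polynomially many probes estimate the probabilities of all states of all $\xi\in\Xi$ within $\rho/(4H+4)$, with high probability. This uses $\log|\Xi|=O(n\log n)$. Then $\xi^g$ is admissible, and every state of an admissible DMM has probability at least $\rho/(4H+4)$.

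The numbers $r_{q,a}$ and $P_{q,a,o}$ are thus bounded conditional means on events of inverse polynomial probability. So are $\langle\psi_q,U\rangle$, $\langle\psi_\circ,U\rangle$ and $P_{q,a,o}\langle\psi_{q,a,o},U\rangle$, which are observed by running the test after probes and after extended probes. One batch per test serves all candidates, and Algorithm 1 uses $O(n^2H)$ tests.

Another application of Hoeffding's inequality and a union bound show that the stated budgets make all estimates and evaluations as accurate as required, with probability at least $2/3$. Assume this event from now on.

Replacing $r$ and $P$ by their estimates changes the $H$-step value of any policy of the fitted MDP by at most $(k+1)H^2\zeta\le\epsilon/8$. For $\xi^g$, condition (1) shows that the exact $r$ and $P$ give the true mean rewards and transition probabilities. Hence

$$v(\xi^g)\ge V^*-\epsilon/8,\qquad V^{\pi_{\xi^g}}\ge V^*-\epsilon/4.$$

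Choosing among policies evaluated within $\epsilon/4$ loses at most $\epsilon/2$. This proves (a).

For (b), the true DMM is never discarded, because its defects are zero. So $v(\xi_i)\ge V^*-\epsilon/8$ in every round.

Suppose that every $\xi_i$ has a defect $x_i$ and a test $U_i$ with $|\langle x_i,U_i\rangle|>\nu$. Since $\xi_i$ survived the earlier rounds, $|\langle x_i,U_j\rangle|\le2\zeta$ for $j<i$. Pad the vectors with zeros to dimension $n$, and apply Lemma 10 with $u_i=U_i/H$. This gives

$$(\nu/H)^4\le(2n+1)^3(2\zeta/H)^2=\frac{(\nu/H)^4}{2n+1},$$

which is false.

So some $\xi=\xi_i$ has $|\langle x,U\rangle|\le\nu$ for all of its own defects and tests. For this $\xi$ and $a=\pi_\xi(q,\tau)$,

$$\begin{aligned}
\langle\psi_q,U_{q,\tau}\rangle
&=r_{q,a}+\sum_oP_{q,a,o}\big\langle\psi_{q,a,o},U_{\delta(q,ao),\tau-1}\big\rangle\\
&\ge r_{q,a}+\sum_oP_{q,a,o}\big\langle\psi_{\delta(q,ao)},U_{\delta(q,ao),\tau-1}\big\rangle-k\nu.
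\end{aligned}$$

Induction on $\tau$, followed by the bound for the defect $\psi_\circ-\psi_1$, gives

$$V^{\pi_\xi}=\langle\psi_\circ,U_{1,H}\rangle\ge v(\xi)-\epsilon/8-(kH+1)\nu\ge V^*-\epsilon/2.$$

The final selection loses at most a further $\epsilon/2$. ∎

## References

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.

M. Hutter. Feature Markov decision processes. In *Conference on Artificial General Intelligence*, 2009.

Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics*, 74, 1997.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *International Conference on Machine Learning*, 2017.

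A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *Neural Information Processing Systems*, 2016.

M. M. H. Mahmud and J. W. Lloyd. Deterministic-probabilistic models for partially observable reinforcement learning problems. Manuscript, Australian National University.

O.-A. Maillard, R. Munos, and D. Ryabko. Selecting the state-representation in reinforcement learning. In *Neural Information Processing Systems*, 2011.

O.-A. Maillard, P. Nguyen, R. Ortner, and D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. In *International Conference on Machine Learning*, 2013.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.

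A. Ronca and G. De Giacomo. Efficient PAC reinforcement learning in regular decision processes. In *International Joint Conference on Artificial Intelligence*, 2021.

A. Ronca, G. Paludo Licks, and G. De Giacomo. Markov abstractions for PAC reinforcement learning in non-Markov decision processes. In *International Joint Conference on Artificial Intelligence*, 2022.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Neural Information Processing Systems*, 2013.
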